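# Approximability of selective support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract** In selective classification we are given $n$ labeled sets, each with $t$ pattern vectors in $\mathbb{R}^d$. One vector must be chosen from each set so that a hyperplane separates the chosen vectors by label. Seref, Kundakcioglu, Prokopyev and Pardalos showed that this problem is $\mathcal{NP}$-complete for $t\ge2$. We study how many sets of a separable instance can be separated in polynomial time. One half is trivial. We prove that a fraction $1/2+\varepsilon$ is $\mathcal{NP}$-hard for every $\varepsilon>0$, already for $t=2$. Under the Gap Exponential Time Hypothesis, $1/2+d^{-o(1)}$ cannot be reached even by combining $d^{o(1)}$ hyperplanes. We also show that this hardness stops at a power of the dimension. For fixed $t$, a rescaling method reaches $1/2+\Omega(1/\sqrt d)$ with one hyperplane and $3/5-\varepsilon$ with $O(\sqrt d)$ hyperplanes, with no assumption on the margin. Finally, for the soft margin formulation it is $\mathcal{NP}$-hard to improve on the zero solution by any constant factor, even when the optimum is at most $n^{\varepsilon}$.

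**Keywords** Classification · Support vector machines · Hardness of approximation · Rescaling algorithms

## 1 Introduction

A support vector machine (SVM) classifies pattern vectors with a hyperplane of maximum margin, which is found by convex quadratic programming (Vapnik 1995). In some applications each observation consists of several candidate vectors, only one of which is informative. Seref et al. (2009) introduced *selective* SVMs for such data. The input consists of $n$ labeled sets of $t$ vectors, and one vector from each set is selected together with the hyperplane. Their main theorem (Theorem 3.3) states that deciding whether a separable selection exists is $\mathcal{NP}$-complete for $t\ge2$. Their reduction from PARTITION depends on an exact optimal value. It leaves open whether an efficient method could separate, say, 99% of the sets of a separable instance.

Several related problems have been studied since. In multiple instance learning (MIL), every vector of a negative set must be classified correctly (Dietterich et al. 1997). Exact versions of MIL are $\mathcal{NP}$-hard (Kundakcioglu et al. 2010; Diochnos et al. 2012). Upper bounds on MIL accuracy do not carry over to our problem, because a negative set cut by the hyperplane is a failure in MIL and a success here. Karnin et al. (2012) consider sets $\{\mathbf x,-\mathbf x\}$ and rule out an approximation scheme for the margin, but for such sets separability is trivial. For $t=1$, accuracy $1/2+\varepsilon$ is $\mathcal{NP}$-hard on *almost* separable data (Guruswami and Raghavendra 2009; Feldman et al. 2012), while separable data are handled by linear programming.

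The closest work is that of Saket (2021, 2022) on learning from label proportions. For bags of size at most two that are all consistent with a hyperplane, he shows that satisfying a fraction $1/2+\varepsilon$, and later $4/9+\varepsilon$, is $\mathcal{NP}$-hard. Such a bag can be written as two selective sets: a mixed pair is entered once with each label, and a pure pair as two singletons. His results therefore give selective thresholds of $3/4$ and $13/18$ for $t=2$. The latter is the best earlier bound that we know.

In this study we lower the threshold to $1/2$, which is optimal, and we bound the attainable advantage over $1/2$ from both sides. Theorem 4.3 rules out a constant advantage unless $\mathcal P=\mathcal{NP}$. It also rules out advantage $2^{-(\log d)^{1-\delta}}$ unless $\mathcal{NP}$ has randomized quasi-polynomial algorithms, and advantage $d^{-o(1)}$ under the Gap Exponential Time Hypothesis (Gap-ETH). Theorem 5.3 attains advantage $\Omega(1/\sqrt d)$ for fixed $t$. Under Gap-ETH, the advantage that a polynomial time method can guarantee is thus an inverse power of the dimension. Likewise, the number of hyperplanes it needs for a constant advantage is a power of the dimension. We do not determine the exponents.

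Our reduction follows the plan of Khot and Saket (2011), who fold a smooth two-prover game (Khot 2002) into a real subspace. We also use decoding by fourth powers (Guruswami et al. 2016), moment matching (Feldman et al. 2012), and the coordinatewise smoothing found in Khot et al. (2017). The usual analysis needs a smoothing rate that is exponentially small in the number of repetitions that contribute to soundness. Our new step is to show that a constant rate suffices, and this gives the nearly polynomial bounds. The step uses the three-circle theorem, as Moitra and Saks (2013) did for population recovery. Our algorithm is related to rescaling methods for ordinary halfspaces (Dunagan and Vempala 2008; Diakonikolas et al. 2021) and to the barrier method of Batson et al. (2012). It ends with the rounding of Goemans and Williamson (1995).

Section 2 gives definitions and the results that we quote. Section 3 proves a flatness property of unsatisfiable formulas, from which Sect. 4 derives the hardness results. Section 5 presents the selection methods, and Sect. 6 concludes.

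## 2 Selective classification

An instance consists of sets $\mathbf X_i=\{\mathbf x_{i,1},\dots,\mathbf x_{i,t}\}$ of vectors in $\mathbb Q^d$, with labels $y_i\in\{+1,-1\}$, for $i=1,\dots,n$. Vectors and sets may be repeated, as in the reduction of Seref et al. (2009). The instance is *separable* if some $(\mathbf w,b)$ satisfies $\max_k y_i(\langle\mathbf w,\mathbf x_{i,k}\rangle+b)>0$ for all $i$.

After the binary and slack variables are eliminated, their soft margin problem (Formulation 4 of their paper) reads

$$z^*=\min_{\mathbf w,b}\ \frac12\|\mathbf w\|^2+\frac C2\sum_{i=1}^n\xi_i^2,\qquad \xi_i=\max\Big\{0,\ 1-\max_k y_i(\langle\mathbf w,\mathbf x_{i,k}\rangle+b)\Big\}.\tag{1}$$

We put $\operatorname{sign}(s)=+1$ for $s>0$, and $\operatorname{sign}(s)=-1$ otherwise.

**Definition 2.1** (Accuracy) A classifier $g:\mathbb R^d\to\{+1,-1\}$ *retains* $\mathbf X_i$ if $g(\mathbf x_{i,k})=y_i$ for some $k$. Its *accuracy* is the fraction of the sets that it retains.

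**Definition 2.2** (Committee) A *$K$-committee* is a classifier
$$g(\mathbf x)=G\big(\operatorname{sign}(\langle\mathbf w_1,\mathbf x\rangle+b_1),\dots,\operatorname{sign}(\langle\mathbf w_\ell,\mathbf x\rangle+b_\ell)\big),$$
where $\ell\le K$ and $G$ is computed by a circuit with at most $d$ binary gates.

A hyperplane is a 1-committee. One of the two constant classifiers always has accuracy at least $1/2$.

By a *formula* we mean a conjunction of $M$ clauses, each on three distinct variables. It is *$\eta$-unsatisfiable* if every assignment violates at least $\eta M$ clauses.

**Fact 2.3** (Arora et al. 1998) For some $\eta>0$, it is $\mathcal{NP}$-hard to distinguish satisfiable from $\eta$-unsatisfiable formulas.

We use Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) in its randomized form. It asserts that, for some $\eta,\beta>0$, no bounded-error algorithm makes this distinction in time $O(2^{\beta M})$.

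In the *clause-variable game*, the first prover receives a uniformly random clause and returns one of its seven satisfying assignments. The second prover receives a uniformly random variable of that clause and returns a bit. They win if they agree on that variable. For an $\eta$-unsatisfiable formula they win with probability at most $1-\eta/3$.

**Fact 2.4** (Raz 1998) There is $\rho=\rho(\eta)<1$ such that, for every $\eta$-unsatisfiable formula and every $m$, the provers win all of $m$ parallel independent copies of this game with probability at most $\rho^m$.

**Fact 2.5** (Berry–Esseen inequality) Let $Y$ be a sum of independent centered variables $Y_j$, with $\operatorname{Var}Y=1$. The distribution function of $Y$ differs from the standard normal one by at most $\sum_j\mathbb E|Y_j|^3$.

**Fact 2.6** (Vapnik and Chervonenkis 1971) Suppose that a family of events induces at most $\Pi$ subsets on any $2n$ points, and that $n\varepsilon^2\ge2$. With probability at least $1-4\Pi e^{-n\varepsilon^2/8}$, the frequency of every event in $n$ independent samples is within $\varepsilon$ of its probability.

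## 3 A flatness property of unsatisfiable formulas

Here we attach a linear space to a formula. A satisfying assignment gives a vector in this space with a single nonzero entry in every local view. We show that, for an $\eta$-unsatisfiable formula, almost no local view of any vector has a dominant entry.

Fix $1\le r\le M$, and let $\Omega$ be the set of partial assignments to at most $3r$ variables. There are at most $6M$ literals, so
$$|\Omega|\le(2eM/r)^{3r}\le d:=\lceil 6M/r\rceil^{3r}.\tag{2}$$
Note that $d\ge M$ and $d\ge7^r$. Let $\mathcal L$ be the space of all $W\in\mathbb R^\Omega$ such that

$$W(\omega)=W(\omega\cup\{x=0\})+W(\omega\cup\{x=1\})\quad\text{if }|\omega|<3r\text{ and }\omega\text{ does not assign }x,\tag{3a}$$
$$W(\omega)=0\quad\text{if }\omega\text{ falsifies a clause}.\tag{3b}$$

These are the equations of Sherali and Adams (1990), without nonnegativity or normalization.

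A *question* $v$ is an $r$-tuple whose entries are clauses or variables. An *answer* $a\in\Sigma_v$ gives a satisfying assignment for each clause entry and a bit for each variable entry. If the components of $a$ are compatible, let $\omega(a)$ be their union and put $W_v(a)=W(\omega(a))$. Otherwise put $W_v(a)=0$.

The letter $u$ always denotes a tuple of $r$ clauses, so $|\Sigma_u|=7^r$. For $\chi\in\{0,1,2,3\}^r$, the question $v(u,\chi)$ keeps the $j$th clause if $\chi_j=0$, and otherwise replaces it by its $\chi_j$th variable. Let $\pi_\chi:\Sigma_u\to\Sigma_{v(u,\chi)}$ be the restriction map. For $f\in\mathbb R^{\Sigma_u}$ define $(\pi_\chi f)(a')=\sum_{a:\pi_\chi(a)=a'}f(a)$. Then
$$\pi_\chi W_u=W_{v(u,\chi)}\qquad\text{for all }W\in\mathcal L.\tag{4}$$
To see this, note that both sides vanish at an incompatible $a'$. At a compatible $a'$, (3a) writes $W(\omega(a'))$ as a sum over all extensions to the variables of $u$. By (3b), only the extensions that satisfy all clauses of $u$ remain, and these are the compatible $a$ with $\pi_\chi(a)=a'$.

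For Lemmas 3.1 and 3.2 and Theorem 3.3, let $0<p\le1/2$. The $\chi_j$ are independent, equal to $0$ with probability $1-p$ and to each of $1,2,3$ with probability $p/3$. Norms of vectors refer to counting measure.

**Lemma 3.1** *Every $f\in\mathbb R^{\Sigma_u}$ satisfies $\mathbb E\|\pi_\chi f\|_4^4\le\exp(10^4p^2r)\,\|f\|_2^4$.*

*Proof* First let $r=1$ and $\|f\|_2=1$, and define $s\in[0,1]$ by $\|f\|_\infty^2=1-s^2$. Then $\|f\|_4^4\le1-s^2$ and $\|\pi_\chi f\|_4\le\|f\|_1\le1+\sqrt6\,s$. By convexity, $(1+\sqrt6\,s)^4\le1+141s$. Hence
$$\mathbb E\|\pi_\chi f\|_4^4\le(1-p)(1-s^2)+p(1+141s)\le1-\frac{s^2}2+141ps\le1+10^4p^2 .$$

This bounds the fourth power of the norm of a linear map from $\ell_2$ to an $L_4$ space. The points of that space are the pairs $(\chi_1,a')$, each weighted by the probability of $\chi_1$. For general $r$ the map is a tensor product of $r$ such maps.

Let $T,T'$ be two maps from $\ell_2$ to $L_4$, and put $g_a=T'f(a,\cdot)$. By Minkowski's inequality,
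$$\|(T\otimes T')f\|_{L_4}^4\le\|T\|^4\int\Big(\sum_a g_a^2\Big)^2\le\|T\|^4\Big(\sum_a\|g_a\|_{L_4}^2\Big)^2\le\|T\|^4\|T'\|^4\|f\|_2^4 .$$
The lemma follows by induction. □

**Lemma 3.2** *Let $\|f\|_2=1$ and $|f(a)|\ge e^{-p^2r}$. Then $X=(\pi_\chi f)(\pi_\chi(a))$ satisfies*
$$\mathbb EX^2\ge\exp\big(-56\,p^2r\log_2(2/p)\big).$$

*Proof* For $\zeta\in\mathbb C$ put $\mu_\zeta(0)=1-\zeta$ and $\mu_\zeta(1)=\mu_\zeta(2)=\mu_\zeta(3)=\zeta/3$. The polynomial
$$F(\zeta)=\sum_\chi X(\chi)\prod_{j=1}^r\mu_\zeta(\chi_j)$$
satisfies $F(0)=f(a)$. We bound it on two circles centered at $p$.

Expanding $X$ gives $F(\zeta)=\sum_{\tilde a\in\Sigma_u}f(\tilde a)\prod_j\kappa_j(\tilde a_j)$. Here $\kappa_j(a_j)=1$. For each of the six other values, $\kappa_j(\tilde a_j)$ is $\zeta/3$ times the number of variables on which $\tilde a_j$ agrees with $a_j$. The Cauchy–Schwarz inequality gives $|F(\zeta)|\le(1+6|\zeta|^2)^{r/2}$. Therefore
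$$|F(\zeta)|\le e^{27p^2r}\qquad\text{for }|\zeta-p|=2p.\tag{5}$$

The same inequality, applied to the definition of $F$, gives
$$|F(\zeta)|^2\le\mathbb EX^2\Big(\frac{|1-\zeta|^2}{1-p}+\frac{|\zeta|^2}{p}\Big)^r=\mathbb EX^2\Big(1+\frac{|\zeta-p|^2}{p(1-p)}\Big)^r .$$
Since $p^3/(1-p)\le p^2$, we obtain
$$|F(\zeta)|\le(\mathbb EX^2)^{1/2}e^{p^2r/2}\qquad\text{for }|\zeta-p|=p^2.\tag{6}$$

By Hadamard's three-circle theorem, the logarithm of the maximum of $|F|$ on a circle about $p$ is a convex function of the logarithm of the radius. The point $0$ lies on the circle of radius $p$, and $p=(p^2)^\vartheta(2p)^{1-\vartheta}$ for $\vartheta=1/\log_2(2/p)$. So (5) and (6) give
$$e^{-p^2r}\le|F(0)|\le(\mathbb EX^2)^{\vartheta/2}e^{27p^2r},$$
which is the claim. □

**Theorem 3.3** *For every $\eta>0$ there is $\alpha\in(0,1)$ with the following property. If the formula is $\eta$-unsatisfiable and $W\in\mathcal L$, then*
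$$\|W_u\|_\infty\le e^{-\alpha r}\|W_u\|_2\tag{7}$$
*holds for all but a fraction $e^{-\alpha r}$ of the tuples $u$.*

*Proof* Put $\Delta=112\log_2(2/p)+10^4$. Choose $p$ so small that $p(\Delta+1)\le1-\rho$, with $\rho$ from Fact 2.4, and let $\alpha=p^2$. Let $\tau$ be the fraction of tuples that violate (7).

Consider the game in which the first prover receives a uniform $u$ and the second receives $v=v(u,\chi)$. They win if their answers satisfy $\pi_\chi(a)=a'$. Condition on $S=\{j:\chi_j\ne0\}$ and on the clauses outside $S$. The remaining coordinates are $|S|$ independent copies of the clause-variable game, all of which must be won. Thus every strategy wins with probability at most
$$\mathbb E\rho^{|S|}=(1-p+p\rho)^r\le e^{-(1-\rho)pr}.$$

Now let the first prover return an $a$ that maximizes $|W_u(a)|$. Let the second return $a'$ with probability $W_v(a')^4/\|W_v\|_4^4$, and answer arbitrarily if $W_v=0$.

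Fix a tuple $u$ that violates (7), and put $f=W_u/\|W_u\|_2$. Let $X$ be as in Lemma 3.2, and let $Y=\|\pi_\chi f\|_4$. By (4), the provers win on this $u$ with probability at least $\mathbb E[X^4/Y^4]$, where $0/0=0$. The Cauchy–Schwarz inequality and the two lemmas give
$$\mathbb E\frac{X^4}{Y^4}\ge\frac{(\mathbb EX^2)^2}{\mathbb EY^4}\ge e^{-\Delta p^2r}.$$
Hence $\tau e^{-\Delta p^2r}\le e^{-(1-\rho)pr}$, and so $\tau\le e^{-p^2r}$. □

## 4 A gap selective SVM problem

We now define the problem whose hardness strengthens the theorem of Seref et al. (2009).

**Definition 4.1** (Gap selective SVM (*G-SSVM*) problem) Let $K=K(d)\ge3$. Given an instance, distinguish the case in which it is separable from the case in which every $K$-committee has accuracy at most $1/2+1/K$.

An algorithm that finds a $K$-committee of accuracy above $1/2+1/K$ on every separable instance solves this problem.

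The reduction uses three random vectors. For an integer $s\ge1$, let $H_s$ equal $s$ with probability $1/(s+1)$, and $-1$ otherwise. It has mean $0$ and variance $s$. Fix an integer $q\ge2$ and put $\sigma=q^3$. Define $A,B,Z\in\mathbb R^{\Sigma_u}$, independently for each coordinate $a$, by
$$A_a=H+4\epsilon,\qquad B_a=H-4\epsilon,\qquad Z_a=-H'.$$
Here $H$ is a copy of $H_{\sigma^2-16}$, $H'$ is a copy of $H_{\sigma^2}$, and $\epsilon$ is a uniform sign, all independent.

Each of $A_a,B_a,Z_a$ has mean $0$, variance $\sigma^2$ and absolute value at most $\sigma^2$. Its third absolute moment is therefore at most $\sigma^4$. Moreover, we always have
$$\max\{A_a,B_a\}\ge3,\qquad Z_a\le1.\tag{8}$$
Thus any single coordinate tells the pair $\{A,B\}$ from $Z$. The next lemma shows that flat linear functions cannot do so.

**Lemma 4.2** *Let $\ell\le q$, and let $f_1,\dots,f_\ell\in\mathbb R^{\Sigma_u}$ satisfy $\|f_m\|_\infty\le q^{-12}\|f_m\|_2$. Let $g(\cdot)=G\big((\operatorname{sign}(\langle f_m,\cdot\rangle+b_m))_{m\le\ell}\big)$, for any Boolean function $G$ and any reals $b_m$. Then*
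$$\Pr[g(A)=1\text{ or }g(B)=1]\le\Pr[g(Z)=1]+71/q .$$

*Proof* A zero $f_m$ gives a constant sign, which can be absorbed into $G$. Scale the other pairs $(f_m,b_m)$ so that $\|f_m\|_2=1/\sigma$. Then $\|f_m\|_\infty\le q^{-15}$ and $\sigma^4\sum_a|f_m(a)|^3\le q^{-9}$. By Fact 2.5, for $Y\in\{A,Z\}$ and all $s\ge0$,
$$\Pr\big[|\langle f_m,Y\rangle+b_m|\le s\big]\le s+2q^{-9}.\tag{9}$$

Put $\lambda=q^{-2}$. The $m$th sign can differ on $A$ and $B$ only if $|\langle f_m,A\rangle+b_m|\le\lambda$ or $|\langle f_m,A-B\rangle|>\lambda$. The first event has probability at most $2q^{-2}$, by (9). The second has probability at most $64q^{-2}$, by Chebyshev's inequality. Summing over $m$,
$$\Pr[g(A)\ne g(B)]\le66/q.\tag{10}$$

It remains to compare $A$ with $Z$. Let $\Gamma$ be an independent standard Gaussian vector in $\mathbb R^\ell$, and define
$$\psi(\mathbf s)=\Pr\big[G\big((\operatorname{sign}(s_m+b_m+\lambda\Gamma_m))_m\big)=1\big],\qquad \phi_a=(f_1(a),\dots,f_\ell(a)).$$
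Apply (9) with $s=\lambda|\Gamma_m|$. Since $\mathbb E|\Gamma_m|\le1$, the added noise changes the $m$th sign with probability at most $2q^{-2}$. Hence, for $Y\in\{A,Z\}$,
$$\Big|\Pr[g(Y)=1]-\mathbb E\,\psi\Big(\sum_aY_a\phi_a\Big)\Big|\le2/q.\tag{11}$$

Differentiating the Gaussian density bounds the third derivative of $\psi$ along a vector $\phi$ by
$$(\|\phi\|/\lambda)^3\,\mathbb E|\Gamma_1^3-3\Gamma_1|\le3(\|\phi\|/\lambda)^3 .$$
Replace the $A_a$ by the $Z_a$ one at a time. Their first two moments agree, so by Taylor's formula the replacement at $a$ changes $\mathbb E\psi$ by at most $\sigma^4(\|\phi_a\|/\lambda)^3$. We have $\|\phi_a\|\le q^{-29/2}$ and $\sum_a\|\phi_a\|^2\le q^{-5}$. The total change is therefore at most $q^{18}q^{-39/2}\le1/q$. Together with (10) and (11), this proves the lemma. □

**Theorem 4.3** *Fix $t\ge2$.*

*(a) G-SSVM is $\mathcal{NP}$-hard for every constant $K$.*

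*(b) Let $0<\delta<1$ and $K=2^{(\log d)^{1-\delta}}$. G-SSVM has no randomized polynomial time algorithm, unless every problem in $\mathcal{NP}$ has a randomized quasi-polynomial time algorithm.*

*(c) Assume Gap-ETH. For every polynomial time bound there is $c>0$ such that no randomized algorithm solves G-SSVM with $K=d^c$ within that bound. In particular, there is no polynomial time algorithm for any $K=d^{o(1)}$.*

*Proof* It suffices to treat $t=2$, since vectors may be repeated. Take a formula that is either satisfiable or $\eta$-unsatisfiable, and let $\alpha$ be given by Theorem 3.3. Take integers $r\le M$ and $2\le q\le e^{\alpha r/12}$. By (2), we may regard $\mathbb R^\Omega$ as a coordinate subspace of $\mathbb R^d$.

For a compatible $a\in\Sigma_u$, let $\mathbf p_{u,a}$ be the orthogonal projection onto $\mathcal L$ of the unit vector indexed by $\omega(a)$. For an incompatible $a$, let $\mathbf p_{u,a}=\mathbf 0$. These vectors are rational and can be computed in time $d^{O(1)}$. Put $\mathbf x_u(Y)=\sum_aY_a\mathbf p_{u,a}$. If $W$ is the projection of $\mathbf w\in\mathbb R^d$ onto $\mathcal L$, then
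$$\langle\mathbf w,\mathbf x_u(Y)\rangle=\langle W_u,Y\rangle.\tag{12}$$

We generate a random labeled set as follows.

1. Choose $u$ uniformly, and draw $A,B,Z$.
2. With probability $1/2$, output $\{\mathbf x_u(A),\mathbf x_u(B)\}$ with label $+1$.
3. Otherwise output $\{\mathbf x_u(Z),\mathbf x_u(Z)\}$ with label $-1$.

Suppose that the formula is satisfiable. Let $W^*$ be the indicator vector of the restrictions of one satisfying assignment. Then $W^*\in\mathcal L$, and each $W^*_u$ is the indicator vector of a single answer. By (8) and (12), the hyperplane $(W^*,-2)$ has $\xi_i=0$ on every set that can be output. Also $\|W^*\|^2\le d$.

Suppose that the formula is $\eta$-unsatisfiable, and fix a $q$-committee. Apply Theorem 3.3 to the projections of its weight vectors. Outside a fraction $q\cdot q^{-12}$ of the tuples $u$, all their local views satisfy the hypothesis of Lemma 4.2. By (12), the committee retains the random set with probability at most
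$$\frac12+\frac{71}{2q}+q^{-11}\le\frac12+\frac{36}q.\tag{13}$$

For (a), take constants $q\ge36K$ and $r\ge(12/\alpha)\ln q$. Formulas with fewer than $r$ clauses can be decided directly. All outcomes of steps 1–3 have probabilities with a common denominator of size $O(M^r)$. Listing the outcomes with the corresponding multiplicities gives a deterministic polynomial reduction from Fact 2.3.

For (b) and (c), take $q=\lfloor e^{\alpha r/12}\rfloor\le d$ and draw $n=d^5$ independent sets. This takes time $d^{O(1)}$, with an absolute exponent. A satisfiable formula always yields a separable instance.

In the other case we apply Fact 2.6. There are $d^{O(d)}$ circuits, and a hyperplane induces at most $(4n+1)^{d+1}$ sign patterns on the vectors of $2n$ sets. We may thus take $\Pi=\exp(O(d^2\log d))$ and $\varepsilon=1/q$, for which $n\varepsilon^2\ge d^3$. By (13), with probability $1-o(1)$ every $q$-committee has accuracy at most $1/2+37/q$. It remains to choose $r$ so that $q\ge37K(d)$ for large $M$.

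For (b), let $r=\lceil(\log M)^{1/\delta}\rceil$. Then $\log d=O((\log M)^{1+1/\delta})$, so the reduction is quasi-polynomial. Moreover $(\log d)^{1-\delta}=O((\log M)^{1/\delta-\delta})=o(r)$, which gives $q\ge37K$.

For (c), let $r=\lceil\nu M\rceil$ for a small constant $\nu>0$. Then $\log d\le3r\log\lceil6/\nu\rceil$. Since $\nu\log(1/\nu)\to0$, we can fix $\nu$ so that the reduction and the supposed algorithm together take time $O(2^{\beta M})$. For this $\nu$ we have $\log d=O(r)$, so $q\ge37d^c$ for some $c>0$ and all large $M$. This contradicts Gap-ETH. □

**Corollary 4.4** *Fix $t\ge2$, $C>0$ and $0<\varepsilon<1$. For problem (1) with all pattern vectors in the unit ball, it is $\mathcal{NP}$-hard to distinguish $z^*\le n^\varepsilon$ from $z^*\ge(1-\varepsilon)Cn/2$.*

*Proof* Take the instances of Theorem 4.3(a) with $K\ge4/\varepsilon$. Divide all vectors by $R=7^r\sigma^2$, which bounds their norms. Repeat all sets equally often, so that $n^\varepsilon\ge R^2d$. In the satisfiable case, $(RW^*,-2)$ has no slack and costs at most $n^\varepsilon$.

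In the other case, fix $(\mathbf w,b)$. For each $s\in[-1,1]$, the hyperplane $(\mathbf w,b-s)$ fails to retain at least $(1/2-1/K)n$ sets. The values $s\in[-1,1]$ at which it fails on $\mathbf X_i$ form an interval of length at most $\xi_i$. Integrating over $s$ gives $\sum_i\xi_i\ge(1-2/K)n$. Hence $\sum_i\xi_i^2\ge(1-2/K)^2n\ge(1-\varepsilon)n$. □

The value $Cn/2$ in the corollary is the cost of $\mathbf w=\mathbf 0$, $b=0$, so it cannot be raised.

## 5 Selection methods

In this section we show that Theorem 4.3 fails once $K$ is a large multiple of $\sqrt d$. The starting point is that a set cut by a hyperplane is retained whatever its label. We look for a hyperplane and an inner product such that every set is either retained by the hyperplane or spans a wide angle. A random hyperplane then has a good chance of cutting each set of the second kind.

Let $D=d+1$ and $\mathbf z_{i,k}=y_i(\mathbf x_{i,k},1)$, and write $\mathbf v=(\mathbf w,b)$. We assume throughout that the instance is separable. Call $\mathbf v$ *good* if
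$$\max_k\langle\mathbf v,\mathbf z_{i,k}\rangle>0\quad\text{and}\quad|\langle\mathbf v,\mathbf z_{i,1}\rangle|\ge\gamma\|\mathbf v\|\,\|\mathbf z_{i,1}\|\qquad\text{for all }i.\tag{14}$$

We can fix $\gamma=2^{-\mathrm{poly}}$, depending only on the input length, so that the good vectors in the unit ball contain a ball of radius $\gamma$. Indeed, perturb a separating vector so that it is orthogonal to no $\mathbf z_{i,k}$, and let $s_{i,k}$ be the resulting signs. The system $s_{i,k}\langle\mathbf v,\mathbf z_{i,k}\rangle\ge1$ is feasible, so it has a solution of polynomial bit length. Every vector within distance $1/(2\max\|\mathbf z_{i,k}\|)$ of that solution satisfies the system with right side $1/2$. Scaling this ball into the unit ball proves the claim.

### 5.1 Iterative rescaling

Put
$$\theta=\frac1{48\lceil\sqrt{tD}\,\rceil},\qquad T=D\big\lceil\log_{3/2}(2+\gamma^{-2})\big\rceil .$$
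For a positive definite matrix $N$, let $\|\mathbf z\|_{N^{-1}}=(\mathbf z^\top N^{-1}\mathbf z)^{1/2}$. We call set $i$ *$N$-wide* if two of the vectors $\mathbf z_{i,k}$ make an angle of at least $\theta$ in the corresponding inner product. Algorithm 1 takes a collection $J\subseteq\{1,\dots,n\}$ and tries to make all of its sets wide.

**Algorithm 1** Iterative rescaling

1. Let $N$ be the identity matrix $I$.
2. For $j=1,\dots,T$:
   - For all $i\in J$ and all $k$, choose a positive multiple $\hat{\mathbf z}_{i,k}$ of $\mathbf z_{i,k}$ with $1\le\|\hat{\mathbf z}_{i,k}\|_{N^{-1}}\le1+\theta$.
   - Find $i\in J$ such that $\|\hat{\mathbf z}_{i,k}-\hat{\mathbf z}_{i,1}\|_{N^{-1}}<3\theta$ for all $k$. If there is none, **return** $N$.
   - Put $\mathbf h_j=\hat{\mathbf z}_{i,1}$ and $Q_j=\sum_k(\hat{\mathbf z}_{i,k}-\mathbf h_j)(\hat{\mathbf z}_{i,k}-\mathbf h_j)^\top$.
   - Replace $N$ by $N+\mathbf h_j\mathbf h_j^\top-64D\,Q_j$.
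3. Put $P=I+\sum_j\mathbf h_j\mathbf h_j^\top$. Choose powers of two $\lambda_j$ with $\|\mathbf h_j\|_{P^{-1}}\le\lambda_j\le2\|\mathbf h_j\|_{P^{-1}}$.
4. **Return** $\mathbf c=\sum_j\lambda_j\mathbf h_j$.

**Lemma 5.1** *Algorithm 1 runs in polynomial time and returns one of the following:*

*(i) a positive definite $N$ such that every set in $J$ is $N$-wide;*

*(ii) a nonnegative combination $\mathbf c$ of the vectors $\mathbf z_{i,1}$, $i\in J$, such that $\langle\mathbf v,\mathbf c\rangle>0$ for every good $\mathbf v$.*

*Proof* Suppose that $N$ is positive definite at the start of an update, and let $N'=N+\mathbf h_j\mathbf h_j^\top$. Then $\det N'\ge2\det N$, and
$$\operatorname{tr}(64D\,N'^{-1}Q_j)\le\operatorname{tr}(64D\,N^{-1}Q_j)\le64D\cdot9t\theta^2\le\tfrac14 .$$
So $N'-64DQ_j$ is positive definite, with determinant at least $\frac34\det N'$. Each update therefore keeps $N$ positive definite and multiplies its determinant by at least $3/2$.

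We also have $N'\preceq3N$. Together with $\det N\ge1$, this keeps all eigenvalues of $N$ in $[3^{-TD},3^T]$. The scaling factors in step 2 can thus be taken to be integer multiples of a single number $2^{-\mathrm{poly}}$, and of size at most $2^{\mathrm{poly}}$. All numbers then have polynomial bit length.

Suppose that $N$ is returned. Every set in $J$ then has two rescaled vectors at distance at least $3\theta$. Normalizing them moves each by at most $\theta$, so their angle is at least $\theta$. This is (i).

Suppose now that all $T$ updates are made. The final matrix is $N=P-64D\sum_jQ_j\succ0$, so
$$\sum_jQ_j\preceq\frac{P}{64D},\qquad\det P\ge(3/2)^T.\tag{15}$$
By the arithmetic-geometric mean inequality,
$$\sum_j\|\mathbf h_j\|^2=\operatorname{tr}P-D\ge D\big((3/2)^{T/D}-1\big)>\gamma^{-2}.$$

Let $\mathbf v$ be good, and put $s^2=\mathbf v^\top P\mathbf v=\|\mathbf v\|^2+\sum_j\langle\mathbf v,\mathbf h_j\rangle^2$, with $s>0$. By (14) and the last bound, the sum exceeds $\|\mathbf v\|^2$, and hence it exceeds $s^2/2$. Also $|\langle\mathbf v,\mathbf h_j\rangle|\le s\|\mathbf h_j\|_{P^{-1}}\le s\lambda_j$. Therefore
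$$\sum_j\lambda_j|\langle\mathbf v,\mathbf h_j\rangle|\ge\frac1s\sum_j\langle\mathbf v,\mathbf h_j\rangle^2>\frac s2.\tag{16}$$

The set used in update $j$ contains a vector with $\langle\mathbf v,\hat{\mathbf z}_{i,k}\rangle>0$. Hence $-\langle\mathbf v,\mathbf h_j\rangle\le\langle\mathbf v,\hat{\mathbf z}_{i,k}-\mathbf h_j\rangle\le(\mathbf v^\top Q_j\mathbf v)^{1/2}$, and so
$$\langle\mathbf v,\mathbf h_j\rangle\ge|\langle\mathbf v,\mathbf h_j\rangle|-2(\mathbf v^\top Q_j\mathbf v)^{1/2}.\tag{17}$$

Finally, $\sum_j\lambda_j^2\le4\operatorname{tr}(P^{-1}(P-I))\le4D$. By (15) and the Cauchy–Schwarz inequality,
$$2\sum_j\lambda_j(\mathbf v^\top Q_j\mathbf v)^{1/2}\le2\sqrt{4D}\,\frac{s}{\sqrt{64D}}=\frac s2.\tag{18}$$
Multiply (17) by $\lambda_j$ and sum over $j$. By (16) and (18), $\langle\mathbf v,\mathbf c\rangle>0$. □

**Theorem 5.2** *Given a separable instance, one can find in deterministic polynomial time a vector $\mathbf v_0$ and a positive definite matrix $N$ such that every set $i$ satisfies $\langle\mathbf v_0,\mathbf z_{i,1}\rangle>0$ or is $N$-wide.*

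*Proof* Run the central-cut ellipsoid method (Grötschel et al. 1988, Chap. 3), starting from the unit ball. At a center $\mathbf v_0$, call Algorithm 1 with $J=\{i:\langle\mathbf v_0,\mathbf z_{i,1}\rangle\le0\}$. In case (i) of Lemma 5.1, stop and return $\mathbf v_0$ and $N$.

In case (ii), $\langle\mathbf v_0,\mathbf c\rangle\le0<\langle\mathbf v,\mathbf c\rangle$ for every good $\mathbf v$. So $\mathbf c$ gives a cut that keeps the ball of good vectors. As long as it receives such cuts, the ellipsoid method maintains an ellipsoid containing this ball, and in polynomial time it brings the volume below any prescribed value $2^{-\mathrm{poly}}$. The ball has radius $\gamma$, so case (i) must occur within polynomial time. □

### 5.2 Random selection

We now cut the wide sets with random hyperplanes. Once a classifier is found, we select from each retained set a vector that it classifies correctly.

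**Theorem 5.3** *There is a randomized polynomial time algorithm that, given a separable instance, finds with high probability*

*(a) a hyperplane with accuracy at least $1/2+\theta/(10\pi)=1/2+\Omega(1/\sqrt{td})$;*

*(b) for any fixed $\varepsilon\in(0,1)$, a product of the signs of $O(\sqrt{td}\,)$ hyperplanes with accuracy at least $3/5-\varepsilon$.*

*Proof* Take $\mathbf v_0$ and $N$ from Theorem 5.2. If $\mathbf v_0$ has accuracy at least $3/5$, it serves for both parts. Otherwise at least $2n/5$ sets are $N$-wide.

For odd $\ell$, draw independent centered Gaussian vectors $\mathbf v_1,\dots,\mathbf v_\ell$ with covariance $N^{-1}$, and let
$$g(\mathbf x)=\prod_{m=1}^\ell\operatorname{sign}\langle\mathbf v_m,(\mathbf x,1)\rangle .$$
Two vectors at angle $\varphi$ in the inner product of $N^{-1}$ receive different signs from $\mathbf v_m$ with probability $\varphi/\pi$. They receive different values from $g$ with probability $\frac12(1-(1-2\varphi/\pi)^\ell)$. This is increasing in $\varphi\in[0,\pi]$, because $\ell$ is odd.

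The classifier $-g$ is obtained, almost surely on the data, by negating $\mathbf v_1$. A set on which $g$ is not constant is retained by both $g$ and $-g$. Every other set is retained by exactly one of them. The better of the two therefore has expected accuracy at least
$$\frac12+\frac{1-(1-2\theta/\pi)^\ell}{10}.\tag{19}$$

For $\ell=1$, this equals $1/2+\theta/(5\pi)$. For the least odd $\ell\ge(\pi/2\theta)\ln(1/\varepsilon)$, it is at least $3/5-\varepsilon/10$. Since accuracy is at most $1$, a single trial comes within $\delta\le1/2$ of (19) with probability at least $\delta$. Take $\delta=\theta/(10\pi)$ for (a) and $\delta=\varepsilon/2$ for (b), and keep the best of polynomially many trials.

Each $\langle\mathbf v_m,\mathbf z_{i,k}\rangle$ has standard deviation at least $2^{-\mathrm{poly}}$. Sampling with polynomially many bits of precision therefore changes a sign only with exponentially small probability. □

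For fixed $t$ and large $d$, the classifier in (b) is an $O(\sqrt d)$-committee. Neither the bound on the advantage nor the bound on the committee size in Theorem 4.3 can therefore be pushed beyond order $\sqrt d$.

## 6 Conclusion

We have strengthened the $\mathcal{NP}$-completeness of selective separability to an optimal gap theorem. With only two vectors per set, it is $\mathcal{NP}$-hard to tell a separable instance from one in which no hyperplane retains much more than half of the sets. For the soft margin problem, no polynomial time method can guarantee a constant factor improvement over the zero solution unless $\mathcal P=\mathcal{NP}$, even when the optimum is at most $n^\varepsilon$. These worst-case limits apply in particular to the linear versions of the iterative elimination and direct selection methods of Seref et al. (2009).

Separability can still be exploited. For fixed $t$, iterative rescaling gives advantage $\Omega(1/\sqrt d)$ with one hyperplane, and a constant advantage with $O(\sqrt d)$ hyperplanes. Under Gap-ETH, $\sqrt d$ cannot be replaced by $d^{o(1)}$ in either statement. Whether the exponent $1/2$ can be lowered remains open.
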